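# Decentralized Adaptive TD(λ) Learning Without Bounded Iterates: Dimension-Free and Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—D-AMSTD(λ) is a policy evaluation method in which networked agents combine temporal-difference (TD) learning, consensus, and AMSGrad. Its known guarantee assumes a bounded domain, has constants exponential in the mixing time, and leaves a residual that does not vanish with the learning rate α. This article removes all three limitations without changing the algorithm. Under Markovian observations, the last iterate converges linearly to a mean-squared error of order α. The constants are polynomial in the problem parameters and have no explicit dependence on the dimension or the number of agents. The bound extends to higher moments, time-varying networks, and diminishing learning rates, which give error O(1/t). We also identify the limiting error to first order in α, which shows that the order α is sharp. Finally, we prove that the averaged iterates attain the leading error constant of optimally averaged centralized TD(λ).**

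***Index Terms*—Adaptive learning rates, finite-time bounds, multiagent reinforcement learning (MARL), policy evaluation, temporal-difference (TD) learning.**

## I. Introduction

Policy evaluation asks for the expected discounted reward of a fixed policy. TD(λ) learning [2] estimates this quantity from a single trajectory. With linear function approximation, both its limit [3] and its finite-time behavior [4], [5] are well understood. In MARL, each agent sees only its own reward, and decentralized TD methods recover the value of the average reward by exchanging weights between neighbors [6], [7].

To reduce the effort of tuning these methods, Zhu, Mao, Zhang, Ge, Wu, and Li [1] introduced **D-AMSTD(λ)**. It rescales each coordinate by an AMSGrad statistic [8], which the agents track over the network as in [9]. Their main theorem gives linear convergence to a neighborhood of the optimal weight, but it has three limitations.

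- It assumes a bounded domain, from which a uniform bound $G_\infty$ on the TD directions is derived. The algorithm has no projection to enforce this.
- Its prefactor $\varrho_2$ is at least $3^{\widehat T-1}$, where $\widehat T$ grows with the mixing time. Its contraction rate is divided by the same factor.
- Its residual contains the momentum term $\beta_1^2\widehat T^2G_\infty^2/(\mu'\epsilon)$ and a network term. Neither carries a factor $\alpha$, so the stated bound does not tend to zero with $\alpha$.

This leaves the following question.

*Does D-AMSTD(λ), with constant momentum and no boundedness assumption, reach the accuracy of centralized TD(λ)?*

There are two main obstacles. The usual weighted-distance Lyapunov function increases whenever the adaptive learning rates decrease, and the increase is proportional to the squared error that one is trying to bound. Moreover, the local learning rates differ between agents, are not monotone, and are correlated with the observations. We overcome both obstacles and answer the question affirmatively. Our contributions are as follows.

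1) We prove a last-iterate moment bound with no boundedness assumption (Theorem 1). It gives linear convergence to mean-squared error $O(\alpha)$, and error $O(1/t)$ with diminishing rates. The time scales of the chain, the trace, the momentum, and the network enter only through their sum.
2) We prove a high-probability version that does not depend on the algorithm's cap on the second moments (Proposition 1).
3) We determine the limiting mean-squared error up to $O(\alpha^{3/2})$, which gives a matching lower bound (Theorem 2).
4) We show that the averaged iterates attain the optimal centralized constant, with a finite-time remainder (Theorem 3).

*Organization:* Section II reviews earlier work. Sections III and IV give the model, the algorithm, and the assumptions. Section V states the results, Section VI proves them, and Section VII concludes.

*Notation:* The Euclidean and operator norms are written $\|\cdot\|$. For a family $x=(x_i)_{i=1}^N$, put
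$$\bar x=\frac1N\sum_i x_i,\qquad x^\perp=(x_i-\bar x)_i,\qquad |x|^2=\frac1N\sum_i\|x_i\|^2=\|\bar x\|^2+|x^\perp|^2 .$$
For a random vector or family $X$, $\|X\|_{L^p}$ is the $L^p$ norm of $\|X\|$ or $|X|$. Products, quotients, roots, extrema, and inequalities of vectors are entrywise. We write $\lesssim$ for an inequality up to an absolute constant. The letters $c$ and $C$ denote positive absolute constants.

## II. Related Work

For a single agent with nonadaptive learning rates, Markovian finite-time bounds were obtained with projection in [4] and without it in [5], [13], and [14]. Polyak–Ruppert averaging [15] attains the optimal covariance, and finite-time versions for Markovian linear stochastic approximation appear in [16] and [17]. Less is known for adaptive rates. Xiong et al. [10] proved an $O(\log T/\sqrt T)$ bound for projected TD with AMSGrad and a geometrically decaying momentum parameter. Sun et al. [11] analyzed a projected AdaGrad-type method. An and Huo [18], [19] proved central limit theorems for averaged preconditioned recursions under stabilization conditions. They also showed that Adam with fixed averaging rates and no running maximum can move the limit of TD learning [20].

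For several agents, nonadaptive bounds are given in [6], [7], and, over directed networks, [21]. Chen et al. [9] introduced the tracking of second moments in decentralized optimization. The closest results to ours are [1] and the TD(0) analysis in [12], both of which give convergence to a neighborhood. We know of no earlier $O(1/t)$ bound, sharp limiting error, or efficiency result for decentralized adaptive TD learning.

Several tools below are classical. Measuring the drift instead of the distance is Krasovskii's method [22]. The decrease of a sum of squares under averaging is standard in consensus theory [23]. We also use the Poisson equation [24], multistep estimates as in [1] and [25], an induction on the error in the spirit of [13] and [14], and summation by parts for averages as in [15] and [18]. The main new step is Lemma 4. It shows that the variation and disagreement of the learning rates cost no more than martingale noise, uniformly in the dimension and the network size.

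## III. Preliminaries

### A. Markov Decision Process and Policy Evaluation

A fixed policy induces a Markov chain $(s_t)_{t\ge0}$ on a finite set, with transition matrix $\mathcal P$ and arbitrary initial law. Let $\mathcal F_t=\sigma(s_0,\dots,s_t)$. The reward $\bar r_t$ is a function of $(s_t,s_{t+1})$, and the discount factor is $\gamma\in(0,1)$. The value of a state $s$ is approximated by $\phi(s)^\top\theta$ with $\theta\in\mathbb R^d$.

### B. Centralized Temporal-Difference Learning

For $\lambda\in[0,1]$, TD(λ) moves in the direction $Q_t\theta+\bar r_tz_t$, where
$$z_t=\gamma\lambda z_{t-1}+\phi(s_t),\qquad z_{-1}=0,\qquad Q_t=z_t\big(\gamma\phi(s_{t+1})-\phi(s_t)\big)^\top .\tag{1}$$
A superscript $\circ$ denotes the stationary version, whose trace is summed over the infinite past. Under Assumptions 1 and 2 below, $\bar Q=\mathbb E Q_0^\circ$ has negative definite symmetric part [3]. The optimal weight $\theta^*$ solves $\bar Q\theta^*+\mathbb E[\bar r_0^\circ z_0^\circ]=0$. Define
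$$L=\frac{1+\gamma}{1-\gamma\lambda},\qquad B_t=\frac{Q_t}{L},\qquad B=\frac{\bar Q}{L},\qquad \bar\xi_t=\frac{Q_t\theta^*+\bar r_tz_t}{L}.\tag{2}$$
Then $\|B_t\|\le1$, and the smallest eigenvalue $\mu$ of $-(B+B^\top)/2$ lies in $(0,1]$. Finally, let
$$\Gamma=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{t=0}^{n-1}\bar\xi_t^\circ\Big),\qquad \Sigma^*=B^{-1}\Gamma B^{-\top}.\tag{3}$$
The matrix $\Sigma^*$ is the asymptotic covariance of averaged centralized TD(λ), and no matrix gain improves on it [15], [16], [24]. We use this fact only as a benchmark.

## IV. Multiagent Reinforcement Learning, Decentralized Adaptive TD(λ) Learning, and Assumptions

### A. Multiagent Reinforcement Learning

There are $N$ agents, all of which observe $(s_t)$. Agent $i$ privately receives $r_{i,t}=\mathcal R_i(s_t,s_{t+1})$, and $\bar r_t$ is the mean of these rewards. At time $t$, the agents communicate through a deterministic weight matrix $A_t$. Each agent seeks $\theta^*$.

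### B. Decentralized Adaptive TD(λ) Learning

**Algorithm 1 (D-AMSTD(λ) [1]).** Choose $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$, a cap $G\ge\sqrt\epsilon$, and deterministic learning rates $\alpha_t>0$. Set $\theta_{i,0}=\theta_0$, $m_{i,-1}=0$, and $v_{i,-1}=\tilde v_{i,-1}=w_{i,0}=\epsilon\mathbf 1$. For $t\ge0$, agent $i$ computes
$$\begin{aligned}
g_{i,t}&=Q_t\theta_{i,t}+r_{i,t}z_t, & m_{i,t}&=\beta_1m_{i,t-1}+(1-\beta_1)g_{i,t},\\
v_{i,t}&=\beta_2v_{i,t-1}+(1-\beta_2)g_{i,t}^2, & \tilde v_{i,t}&=\max(\tilde v_{i,t-1},v_{i,t}),
\end{aligned}$$
$$\theta_{i,t+1}=\sum_j[A_t]_{ij}\theta_{j,t}+\alpha_t\frac{m_{i,t}}{\sqrt{w_{i,t}}},\tag{4}$$
$$w_{i,t+1}=\sum_j[A_t]_{ij}\min\big(w_{j,t}+\tilde v_{j,t}-\tilde v_{j,t-1},\,G^2\big).\tag{5}$$

Equation (5) merges the two half-steps of [1], with the summand in [1, (22)] read as belonging to agent $j$. By induction, $\epsilon\le w_{i,t}\le G^2$, so the additional maximum with $\epsilon$ in [1] is inactive. In [1], $G=G_\infty$ must bound every $g_{i,t}$. Here it is a free parameter.

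### C. Some Standard Assumptions

*Assumption 1:* The feature matrix has full column rank, $\|\phi(s)\|\le1$, and $|\mathcal R_i|\le r_{\max}$ for some $r_{\max}>0$.

*Assumption 2:* The chain is irreducible and aperiodic.

Let $d_{\rm TV}(k)$ be the largest total-variation distance between $\mathcal P^k(s,\cdot)$ and the stationary law. Put $t_{\rm mix}=\min\{k\ge1:d_{\rm TV}(k)\le1/4\}$. Then $d_{\rm TV}(k)\le2^{-\lfloor k/t_{\rm mix}\rfloor}$ [26].

*Assumption 3:* Each $A_t$ is nonnegative and doubly stochastic. With $\Pi=\mathbf 1\mathbf 1^\top/N$, there is an integer $t_{\rm net}\ge1$ such that $\|A_{t+t_{\rm net}-1}\cdots A_t-\Pi\|\le1/2$ for all $t$.

For the fixed network of [1], where $\sigma=\|A-\Pi\|<1$, one can take $t_{\rm net}=\lceil1/(1-\sigma)\rceil$. Assumption 3 implies
$$\|A_{t+k-1}\cdots A_t-\Pi\|\le2^{1-k/t_{\rm net}}.\tag{6}$$

## V. Main Results

Define
$$\ell=t_{\rm mix}+t_{\rm net}+\Big\lceil\frac1{1-\gamma\lambda}\Big\rceil+\Big\lceil\frac1{1-\beta_1}\Big\rceil,\qquad \kappa=\frac G{\sqrt\epsilon},\qquad \nu=\frac\mu\kappa,\qquad \eta_t=\frac{L\alpha_t}{\sqrt\epsilon}.\tag{7}$$
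Let $R=\|\theta^*\|+r_{\max}$, and measure the error by
$$\mathcal E_t=\Big(\frac1N\sum_{i=1}^N\|\theta_{i,t}-\theta^*\|^2\Big)^{1/2}\ge\|\bar\theta_t-\theta^*\|.$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1–3 hold, let $p\ge2$ and $t_0\ge0$, and suppose that*
$$p\ell\eta_{t_0}\le\frac{c\mu^4}{\kappa^3},\qquad 0\le\frac1{\eta_{t+1}}-\frac1{\eta_t}\le\frac\nu2\quad(t\ge t_0).\tag{8}$$
*Put $\Delta=\max_{\tau\le t_0}\|\mathcal E_\tau\|_{L^p}$ and $T_t=\sum_{\tau=t_0}^{t-1}\eta_\tau$. Then, for all $t\ge t_0$,*
$$\|\mathcal E_t\|_{L^p}\le\frac{4\sqrt\kappa}{\mu}\,\Delta\,e^{-\nu T_t/8}+\frac{C\kappa^{3/2}}{\mu^2}\,R\sqrt{p\ell\eta_t}.\tag{9}$$

The number $\Delta$ is always finite, and it equals $\|\theta_0-\theta^*\|$ when $t_0=0$.

**Corollary 1.** *Under Assumptions 1–3, the following statements hold.*

1) *If $\alpha_t=\alpha$ and $\eta=L\alpha/\sqrt\epsilon$ satisfies $2\ell\eta\le c\mu^4/\kappa^3$, then, for all $t\ge0$,*
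$$\mathbb E\,\mathcal E_t^2\le\frac{32\kappa}{\mu^2}\|\theta_0-\theta^*\|^2\exp\Big(-\frac{\mu L\alpha t}{4G}\Big)+\frac{C\kappa^3\ell R^2L}{\mu^4\sqrt\epsilon}\,\alpha.\tag{10}$$
2) *If $\eta_t=4/(\nu(t+t_1))$ with $t_1\ge8\ell\kappa^4/(c\mu^5)$, then*
$$\mathbb E\,\mathcal E_t^2\lesssim\frac{\kappa\mu^{-2}t_1\|\theta_0-\theta^*\|^2+\kappa^4\mu^{-5}\ell R^2}{t+t_1}.$$
3) *If $\alpha_t=\alpha_0(t+1)^{-b}$ with $b\in(0,1)$ and any $\alpha_0>0$, then $\mathbb E\,\mathcal E_t^2=O(t^{-b})$, and every $\theta_{i,t}$ converges to $\theta^*$ almost surely. The implied constant depends on $\alpha_0$, $b$, and the problem.*

*Remark 1:* Inequality (10) replaces both Theorem 1 and Proposition 1 of [1]. Its residual is proportional to $\alpha$ for every fixed $\beta_1$. Its exponent involves neither the mixing time, the momentum, nor the network. Part 3 covers the schedule $\alpha_0/\sqrt{t+1}$ used in the experiments of [1].

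The next result shows that a large cap does no harm over a finite horizon.

**Proposition 1.** *Let Assumptions 1–3 hold, and allow any $G\in[\sqrt\epsilon,\infty]$. Fix $n\ge1$ and $\delta\in(0,1)$, and put*
$$p=2+\log\frac n\delta,\qquad \kappa_0=C_1\Big(1+\frac{LR}{\sqrt\epsilon}+\frac{L^2\|\theta_0-\theta^*\|^2}{\mu^2\epsilon}\Big),$$
*where $C_1$ is a sufficiently large absolute constant. Suppose that $\eta_t=\eta$, $p\ell\eta\le c\mu^4/\kappa_0^3$, and $\sqrt N\ell\eta\le1$. Then, with probability at least $1-\delta$, for all $t<n$,*
$$\mathcal E_t\lesssim\frac{\sqrt{\kappa_0}}{\mu}\|\theta_0-\theta^*\|e^{-\mu\eta t/(8\kappa_0)}+\frac{\kappa_0^{3/2}}{\mu^2}R\sqrt{p\ell\eta}.$$

We now return to finite $G$. Write $\lesssim_*$ for an inequality up to a fixed polynomial in $\ell$, $\kappa$, and $1/\mu$. Define the local and mean preconditioners by
$$P_{i,t}=\operatorname{diag}\big(\sqrt{\epsilon/w_{i,t}}\big),\qquad P_t=\frac1N\sum_iP_{i,t}.$$
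For a positive diagonal $P$, the matrix $PB$ is similar to $P^{1/2}BP^{1/2}$ and is therefore Hurwitz. Let $S(P)\succeq0$ be the unique solution of
$$PBS+SB^\top P+P\Gamma P=0.\tag{11}$$

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\eta_t=\eta$ with $4\ell\eta\le c\mu^4/\kappa^3$. Then all $P_{i,t}$ converge almost surely to a common limit $P_\infty$, and*
$$\limsup_{t\to\infty}\big|\mathbb E\,\mathcal E_t^2-\eta\,\mathbb E\operatorname{tr}S(P_\infty)\big|\lesssim_*R^2\eta^{3/2}.\tag{12}$$
*The limit $P_\infty$ may be random and may depend on $\eta$, but it always satisfies*
$$\frac{\operatorname{tr}\Gamma}{2\kappa}\le\operatorname{tr}S(P_\infty)\le\frac{\operatorname{tr}\Gamma}{2\mu}.\tag{13}$$

*Remark 2:* On every instance with $\Gamma\ne0$, the limiting mean-squared error is therefore $\Theta(\alpha)$ as $\alpha\to0$. The network, the momentum, and the differences between local rewards affect its leading term only through $P_\infty$.

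**Theorem 3.** *Let Assumptions 1–3 hold. Run Algorithm 1 for $n$ steps with $\alpha_t=\sqrt\epsilon\,n^{-2/3}/L$, and put*
$$k=\lceil n^{5/6}\rceil,\qquad \hat\theta_i=\frac1{n-k}\sum_{t=k}^{n-1}\theta_{i,t}.$$
*There is an $n_0$, polynomial in $\ell$, $\kappa$, $1/\mu$, and $\log(2+\|\theta_0-\theta^*\|/R)$, such that, for $n\ge n_0$,*
$$\left|\Big(\frac1N\sum_i\mathbb E\|\hat\theta_i-\theta^*\|^2\Big)^{1/2}-\sqrt{\frac{\operatorname{tr}\Sigma^*}{n}}\right|\lesssim_*R\left(\frac{\sqrt{d\log n}}{n^{2/3}}+\frac{\sqrt{dN}}n\right).\tag{14}$$

*Remark 3:* This learning rate requires no knowledge of $\mu$, $t_{\rm mix}$, or the network. The exponent $2/3$ in the remainder is the one obtained in [17] for nonadaptive single-agent averaging.

*Remark 4:* We do not claim that the powers of $\kappa$ and $1/\mu$ in (8) and (9) are optimal. Nonadaptive analyses such as [5] allow larger learning rates when $\mu$ is small. Our results also do not show that adaptivity accelerates TD(λ).

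## VI. Nonasymptotic Analysis of D-AMSTD(λ)

Put $x_{i,t}=\theta_{i,t}-\theta^*$, $u_{i,t}=m_{i,t}/L$, and $\xi_{i,t}=(Q_t\theta^*+r_{i,t}z_t)/L$. Then $\|\xi_{i,t}\|\le R$, $\mathcal E_t=|x_t|$, and
$$\begin{aligned}
x_{i,t+1}&=\sum_j[A_t]_{ij}x_{j,t}+\eta_tP_{i,t}u_{i,t},\\
u_{i,t}&=\beta_1u_{i,t-1}+(1-\beta_1)(B_tx_{i,t}+\xi_{i,t}).
\end{aligned}\tag{15}$$
The variables $x_{i,t}$, $P_{i,t}$, and $u_{i,t-1}$ are $\mathcal F_t$-measurable.

Since $\tilde v_{j,t}$ is nondecreasing and $w_{j,t}\le G^2$, (5) gives $w_{i,t+1}\ge\sum_j[A_t]_{ij}w_{j,t}$. The function $w\mapsto w^{-1/2}$ is decreasing and convex. Hence
$$0\preceq P_{i,t}\preceq I,\qquad P_{i,t+1}\preceq\sum_j[A_t]_{ij}P_{j,t},\qquad P_t\succeq\kappa^{-1}I.\tag{16}$$
In particular, $P_t$ is nonincreasing. The proof of Theorem 1 uses only that the preconditioners are diagonal, adapted, and satisfy (16).

We need two general inequalities. For $\mathbb R^d$-valued martingale differences $Z_j$ and $p\ge2$,
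$$\Big\|\sum_jZ_j\Big\|_{L^p}^2\le(p-1)\sum_j\|Z_j\|_{L^p}^2.\tag{17}$$
This follows by iterating [27, Prop. 4.3] for column matrices. Next, for diagonal matrices $D_j$ and vectors $h_j$, the Cauchy–Schwarz inequality in each coordinate gives
$$\sum_jD_j^2\preceq b^2I\quad\Longrightarrow\quad\Big\|\sum_jD_jh_j\Big\|^2\le b^2\sum_j\|h_j\|^2.\tag{18}$$
This implication holds on each sample path, whatever the dependence between the $D_j$ and the $h_j$.

We first bound the total disagreement of the learning rates in one coordinate.

**Lemma 1.** *Suppose that $q_t\in[0,b]^N$ and $q_{t+1}\le A_tq_t$ for $t\ge a$. Then $\bar q_t$ is nonincreasing, and*
$$\sum_{t\ge a}|q_t^\perp|^2\le\frac43\ell b^2,\qquad\sum_{t\ge a}|q_t^\perp|\lesssim\ell\sqrt N\,b.$$

*Proof:* Double stochasticity gives the monotonicity. With $k=t_{\rm net}$, we have $0\le q_{t+k}\le A_{t+k-1}\cdots A_tq_t$. Therefore
$$|q_{t+k}|^2\le\bar q_t^{\,2}+\tfrac14|q_t^\perp|^2=|q_t|^2-\tfrac34|q_t^\perp|^2.$$
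Summing over $t\ge a$ proves the first bound.

For the second, put $\delta_t=A_tq_t-q_{t+1}\ge0$. Then $\sum_t|\delta_t|\le\sqrt N\sum_t\bar\delta_t\le\sqrt Nb$. Unroll $q_{t+1}^\perp=A_tq_t^\perp-\delta_t^\perp$, apply (6), and sum over $t$. ∎

Next, we separate the Markovian noise into a martingale difference and a telescoping term.

**Lemma 2.** *There are $\mathcal F_t$-measurable $\Psi_t$ and $\psi_t$, with $\|\Psi_t\|\le4\ell$ and $\|\psi_t\|\le4\ell R$, such that*
$$M_t=B_t-B+\Psi_{t+1}-\Psi_t,\qquad\zeta_t=\bar\xi_t+\psi_{t+1}-\psi_t$$
*have conditional mean zero given $\mathcal F_t$. Moreover, $\operatorname{tr}\Gamma\lesssim\ell^2R^2$. For $t>a$ and every bounded $\mathcal F_a$-measurable matrix $W$,*
$$\big|\mathbb E[\|W\zeta_t\|^2\mid\mathcal F_a]-\operatorname{tr}(W\Gamma W^\top)\big|\lesssim\|W\|^2\ell^2R^2\,2^{-(t-a)/(2\ell)}.\tag{19}$$

*Proof:* Let $\rho=\gamma\lambda$. Both $B_t$ and $\bar\xi_t$ have the form $X_t=z_tf(s_t,s_{t+1})$ with $\|f\|\le(1-\rho)b$, where $b=1$ and $b=R$, respectively. Expand
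$$z_{t+k}=\rho^kz_t+\sum_{j=0}^{k-1}\rho^j\phi(s_{t+k-j}),$$
and compare each term with its stationary counterpart. Since $\|z_t\|\le1/(1-\rho)$,
$$\|\mathbb E[X_{t+k}\mid\mathcal F_t]-\mathbb EX_0^\circ\|\le2b\rho^k+2b(1-\rho)\sum_{j=0}^{k-1}\rho^jd_{\rm TV}(k-j).$$
The sum over $k\ge0$ is at most $2b/(1-\rho)+4bt_{\rm mix}\le4b\ell$. Define $\Psi_t$ and $\psi_t$ as the corresponding series $\sum_{k\ge0}(\mathbb E[X_{t+k}\mid\mathcal F_t]-\mathbb EX_0^\circ)$. Since $\mathbb E\bar\xi_0^\circ=0$, the tower property gives the conditional means.

The construction makes $\zeta_t$ a fixed function of $(z_t,s_t,s_{t+1})$. This function is affine in $z_t$ and bounded by $9\ell R$ on the whole ball $\|z_t\|\le1/(1-\rho)$. In the stationary version, the partial sums of $\zeta_t^\circ$ and $\bar\xi_t^\circ$ differ by a bounded quantity. Thus $\Gamma=\mathbb E[\zeta_0^\circ\zeta_0^{\circ\top}]$, which bounds its trace.

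Now keep only the last $j=\lceil(t-a)/2\rceil$ terms of the trace. By affinity, this changes $\zeta_t$ and $\zeta_t^\circ$ by at most $9\ell R\rho^j$. The truncated variable depends only on $s_{t-j+1},\dots,s_{t+1}$. Given $\mathcal F_a$, the law of these states is within $d_{\rm TV}(t-j+1-a)$ of stationarity. This proves (19). ∎

Define $\beta'=\beta_1/(1-\beta_1)\le\ell$ and $\chi_t=\Psi_t\bar x_t+\psi_t+\beta'\bar u_{t-1}$. By (15),
$$\bar u_t=B_t\bar x_t+\bar\xi_t-\beta'(\bar u_t-\bar u_{t-1}).$$
Lemma 2 then gives, for $k<k'$, the exact identity
$$\sum_{\tau=k}^{k'-1}(\bar u_\tau-B\bar x_\tau)=Z_{k,k'}+\chi_k-\chi_{k'}+f_{k,k'},\tag{20}$$
where
$$Z_{k,k'}=\sum_{\tau=k}^{k'-1}(M_\tau\bar x_k+\zeta_\tau),\qquad f_{k,k'}=\sum_{\tau=k}^{k'-1}(B_\tau-B)(\bar x_\tau-\bar x_k)+\Psi_{k'}(\bar x_{k'}-\bar x_k).$$
Note that $\mathbb E[Z_{k,k'}\mid\mathcal F_k]=0$.

The following norm decreases, rather than increases, when the learning rates decrease.

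**Lemma 3.** *Put $V_t(h)=\|P_t^{1/2}Bh\|$ and $K=\sqrt\kappa/\mu$. Then $\|h\|/K\le V_t(h)\le\|h\|$. If $\eta_t\le\mu$, then*
$$V_{t+1}\big((I+\eta_tP_tB)h\big)\le e^{-\nu\eta_t/2}V_t(h).$$

*Proof:* The norm comparison follows from $\mu\|h\|\le\|Bh\|\le\|h\|$ and (16). Put $q=P_t^{1/2}Bh$ and $q'=P_t^{1/2}q$. Then
$$\begin{aligned}
V_t\big((I+\eta_tP_tB)h\big)^2&=\|q+\eta_tP_t^{1/2}Bq'\|^2\\
&\le\|q\|^2-(2\mu\eta_t-\eta_t^2)\|q'\|^2\le(1-\nu\eta_t)\|q\|^2.
\end{aligned}$$
Finally, $V_{t+1}\le V_t$ because $P_{t+1}\preceq P_t$. ∎

We now bound the deviation from the mean dynamics over a window of length of order $1/\eta$.

**Lemma 4.** *Let $p\ge2$, and let $\eta_\tau$ be nonincreasing for $\tau\ge a$. Put $\eta=\eta_a$, and suppose that $\ell\eta\le1$ and $a<a'\le a+2/\eta$. Assume that*
$$\|x_\tau\|_{L^p}+R\le U\quad(a\le\tau<a'),\qquad\|u_\tau\|_{L^p}\le U\quad(a-1\le\tau<a').$$
*Then*
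$$\Big\|\bar x_{a'}-\bar x_a-\sum_{\tau=a}^{a'-1}\eta_\tau P_\tau B\bar x_\tau\Big\|_{L^p}\lesssim U\sqrt{p\ell\eta}.$$

*Proof:* Put $D_{i,\tau}=\eta_\tau P_{i,\tau}$ and $D_\tau=\eta_\tau P_\tau$. Split the window at $a=k_0<\dots<k_J=a'$ into blocks of length $\ell$, the last possibly shorter. Then $J\le3/(\ell\eta)$. Let $[\tau]$ be the left endpoint of the block containing $\tau$.

By (15), the vector to be bounded is $Y_1+Y_2$, where
$$\begin{aligned}
Y_1&=\sum_{\tau=a}^{a'-1}\frac1N\sum_i(D_{i,\tau}-D_{[\tau]})(u_{i,\tau}-B\bar x_\tau),\\
Y_2&=\sum_{j=0}^{J-1}D_{k_j}\sum_{\tau=k_j}^{k_{j+1}-1}(\bar u_\tau-B\bar x_\tau).
\end{aligned}$$

Each coordinate of $(D_{i,\tau})_i$ satisfies the hypotheses of Lemma 1 with $b=\eta$. Also, $D_\tau$ is nonincreasing and lies between $0$ and $\eta I$. Hence
$$\begin{aligned}
\sum_\tau\frac1N\sum_i(D_{i,\tau}-D_{[\tau]})^2&=\sum_\tau\frac1N\sum_i(D_{i,\tau}-D_\tau)^2+\sum_\tau(D_\tau-D_{[\tau]})^2\\
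&\preceq\tfrac43\ell\eta^2I+\ell\sum_j(D_{k_j}-D_{k_{j+1}})^2\preceq3\ell\eta^2I.
\end{aligned}$$
Applying (18) with index $(i,\tau)$ gives
$$\|Y_1\|^2\le3\ell\eta^2\sum_\tau(|u_\tau|+\|\bar x_\tau\|)^2.$$
There are at most $2/\eta$ terms, so Minkowski's inequality in $L^{p/2}$ yields $\|Y_1\|_{L^p}\lesssim U\sqrt{\ell\eta}$.

For $Y_2$, apply (20) to each block. We have $\|\bar x_{\tau+1}-\bar x_\tau\|_{L^p}\le\eta U$, and in particular $\|\bar x_{a'}\|_{L^p}\le2U$. There are three contributions.

1) *Martingale terms.* Within a block, the $\Psi$ and $\psi$ terms telescope, so $\|\sum_\tau M_\tau\|\le10\ell$ and $\|\sum_\tau\zeta_\tau\|\le9\ell R$. The matrix $D_{k_j}$ is $\mathcal F_{k_j}$-measurable. Thus (17) gives
$$\Big\|\sum_jD_{k_j}Z_{k_j,k_{j+1}}\Big\|_{L^p}\lesssim\eta\ell U\sqrt{pJ}\lesssim U\sqrt{p\ell\eta}.$$

2) *Telescoping terms.* Summation by parts gives
$$\sum_jD_{k_j}(\chi_{k_j}-\chi_{k_{j+1}})=D_{k_0}\chi_{k_0}-D_{k_{J-1}}\chi_{k_J}+\sum_{j=1}^{J-1}(D_{k_j}-D_{k_{j-1}})\chi_{k_j}.$$
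The squares of the coefficients sum to at most $3\eta^2I$, and $\|\chi_{k_j}\|_{L^p}\lesssim\ell U$. By (18) and Minkowski's inequality, the $L^p$ norm is $\lesssim\eta\ell U\sqrt{J+1}\lesssim U\sqrt{\ell\eta}$.

3) *Remaining terms.* Each $\|f_{k_j,k_{j+1}}\|_{L^p}$ is $\lesssim\ell^2\eta U$. Their total contribution is $\lesssim J\ell^2\eta^2U\lesssim\ell\eta U$.

Adding these bounds and using $\ell\eta\le1$ proves the lemma. ∎

*Proof of Theorem 1:* Take $c\le1/2$. Then $\eta_t\le\min\{\mu,1/(4\ell)\}$ for $t\ge t_0$. The implied constants below do not otherwise depend on $c$. Define
$$U_t=4K\Delta e^{-\nu T_t/8}+2R\quad(t\ge t_0),\qquad U_t=U_{t_0}\quad(t<t_0).$$
By (8), $\eta_\tau/\eta_{\tau+1}\le1+\nu\eta_\tau/2$. Hence, for $t_0\le\tau\le t$,
$$\frac{\eta_\tau}{\eta_t}\le e^{\nu(T_t-T_\tau)/2},\qquad\frac{U_\tau}{U_t}\le e^{\nu(T_t-T_\tau)/8}.\tag{21}$$
Each ratio is at most $e^{(t-\tau)/(4\ell)}$. For $U_\tau/U_t$, this last bound holds for all $\tau\le t$.

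We prove by induction that
$$\|x_t\|_{L^p}+R\le U_t.\tag{22}$$
This holds for $t\le t_0$ because $K\ge1$. Fix $t>t_0$, and assume (22) at all earlier times.

*1) Momentum and consensus.* For $\tau<t$, (15) gives
$$\|u_\tau\|_{L^p}\le(1-\beta_1)\sum_{k=0}^\tau\beta_1^{\tau-k}U_k\lesssim U_\tau,\tag{23}$$
since $\beta_1e^{1/(4\ell)}\le e^{-3(1-\beta_1)/4}$. Unrolling the recursion for $x_t^\perp$ and using (6), (21), and $\log2>1/2$, we obtain
$$\begin{aligned}
\|x_t^\perp\|_{L^p}&\le2^{1-(t-t_0)/\ell}\|x_{t_0}^\perp\|_{L^p}+\sum_{\tau=t_0}^{t-1}2^{1-(t-1-\tau)/\ell}\eta_\tau\|u_\tau\|_{L^p}\\
&\le2e^{-\nu T_t/8}\|x_{t_0}^\perp\|_{L^p}+C\ell\eta_tU_t.
\end{aligned}\tag{24}$$

*2) One window.* Set $a_0=t_0$ and $a_{j+1}=\min\{a_j+\lceil1/\eta_{a_j}\rceil,t\}$, stopping on reaching $t$. Every window has $T_{a_{j+1}}-T_{a_j}\le2$. By (8), $\eta_\tau\ge\frac23\eta_{a_j}$ for $a_j\le\tau<a_{j+1}$. Thus every window except possibly the last has $T_{a_{j+1}}-T_{a_j}\ge2/3$.

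Fix a window $[a,a']$. For $a\le\tau\le a'$, put
$$y_\tau=\bar x_\tau-\bar x_a-\sum_{k=a}^{\tau-1}\eta_kP_kB\bar x_k,\qquad h_\tau=\bar x_\tau-y_\tau.$$
By the induction hypothesis and (23), Lemma 4 applies with $U=CU_a$. It gives $\|y_\tau\|_{L^p}\lesssim U_a\sqrt{p\ell\eta_a}$. Moreover, $h_a=\bar x_a$ and
$$h_{\tau+1}=(I+\eta_\tau P_\tau B)h_\tau+\eta_\tau P_\tau By_\tau.$$
Lemma 3 therefore gives, on each sample path,
$$V_{a'}(\bar x_{a'})\le e^{-\nu(T_{a'}-T_a)/2}V_a(\bar x_a)+\sum_{\tau=a}^{a'-1}\eta_\tau\|y_\tau\|+\|y_{a'}\|.$$
The last two terms have $L^p$ norm $\lesssim U_a\sqrt{p\ell\eta_a}$.

*3) Closing the induction.* Iterating over the windows and using (21), we get
$$\begin{aligned}
\|V_t(\bar x_t)\|_{L^p}&\le\Delta e^{-\nu T_t/2}+CU_t\sqrt{p\ell\eta_t}\sum_je^{-\nu(T_t-T_{a_j})/8}\\
&\le\Delta e^{-\nu T_t/2}+\frac{C}{\nu}U_t\sqrt{p\ell\eta_t}.
\end{aligned}$$
The exponent $1/8$ arises as $1/2-1/4-1/8$. Combining this with Lemma 3 and (24) gives
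$$\|x_t\|_{L^p}\le3K\Delta e^{-\nu T_t/8}+C_0\frac K\nu\sqrt{p\ell\eta_t}\,U_t$$
for an absolute constant $C_0$.

Since $K/\nu=\kappa^{3/2}/\mu^2$, condition (8) bounds the coefficient of $U_t$ by $C_0\sqrt c$. Choose $c$ so that $C_0\sqrt c\le1/4$. Then
$$\|x_t\|_{L^p}\le4K\Delta e^{-\nu T_t/8}+2C_0\frac K\nu R\sqrt{p\ell\eta_t},$$
and the last term is at most $R/2$. This proves both (22) and (9). Consequently, (23) and (24) hold at all times $t\ge t_0$. ∎

*Proof of Corollary 1:* Parts 1 and 2 follow by squaring (9) with $p=2$ and $t_0=0$. In part 2, use $e^{-\nu T_t/4}\le t_1/(t+t_1)$.

In part 3, for each fixed $p$, condition (8) holds once $t_0$ is large enough. Since $T_t$ grows like $t^{1-b}$, we obtain $\mathbb E\,\mathcal E_t^p=O(t^{-bp/2})$. Taking $p>2/b$ gives $\sum_t\mathbb E\,\mathcal E_t^p<\infty$, and hence almost sure convergence. ∎

*Proof of Proposition 1:* Put $G_0=\kappa_0\sqrt\epsilon$, and let $t^\dagger$ be the first $t$ with $\max_i\|g_{i,t}\|>G_0$. Consider the process in which (5) is replaced by $w_{i,t+1}=\sum_j[A_t]_{ij}w_{j,t}$ for $t\ge t^\dagger$.

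Its preconditioners are adapted because $\{t^\dagger\le t\}\in\mathcal F_{t+1}$. They satisfy the first two conditions of (16). Averaging the $w$-recursion over the agents and telescoping gives
$$\bar w_t\le\frac1N\sum_i\tilde v_{i,\min(t,t^\dagger)-1}\le G_0^2.$$
Jensen's inequality then yields $P_t\succeq I/\kappa_0$. Thus Theorem 1 and its proof apply to this process with $\kappa=\kappa_0$ and $t_0=0$.

We have $\max_i\|x_{i,t}\|\le\|\bar x_t\|+\sqrt N|x_t^\perp|$ and $x_0^\perp=0$. Hence (22), (24), and $\sqrt N\ell\eta\le1$ give
$$\big\|\max_i\|g_{i,t}\|\big\|_{L^p}\lesssim L\big(\sqrt{\kappa_0}\,\Delta/\mu+R\big).$$
A nonnegative variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}\le\delta/(2n)$. So, with probability at least $1-\delta/2$,
$$\max_{t<n}\max_i\|g_{i,t}\|\le C_2L\big(\sqrt{\kappa_0}\,\Delta/\mu+R\big)$$
for an absolute constant $C_2\ge1$.

If $C_1\ge4C_2^2$, the right side is at most $G_0$. On this event, $t^\dagger\ge n$, and the modified process agrees with Algorithm 1 up to time $n$. A second union bound, applied to (9) for the modified process, completes the proof. ∎

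*Proof of Theorem 2:* The mean $P_t$ is monotone, and Lemma 1 gives $P_{i,t}-P_t\to0$. This proves the first assertion.

Multiplying (11) by $P^{-1}$ and taking traces gives $-\operatorname{tr}((B+B^\top)S)=\operatorname{tr}(P\Gamma)$. Hence
$$2\mu\operatorname{tr}S\le\operatorname{tr}(P\Gamma)\le2\operatorname{tr}S,\tag{25}$$
which proves (13). The same calculation applies with any positive semidefinite matrix in place of $\Gamma$.

Apply (9), (23), and (24) with $p=4$ and $t_0=0$. They give
$$\limsup_t\|\bar x_t\|_{L^2}\lesssim_*R\sqrt\eta,\qquad\limsup_t\|u_t\|_{L^4}\lesssim R,\qquad\limsup_t\|x_t^\perp\|_{L^2}\lesssim_*R\eta.\tag{26}$$

Fix a time $a$, and put $P=P_a$ and $F=I+\eta PB$. Lemma 3 with a constant preconditioner gives $\|F^k\|\le Ke^{-\nu\eta k/2}$. By bounded convergence,
$$\omega_a:=\Big\|\sup_{t\ge a}\max_i\|P_{i,t}-P_a\|\Big\|_{L^4}\longrightarrow0\qquad(a\to\infty).$$
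Let $\tilde x_t=\bar x_t+\eta P\chi_t$. Identity (20) for one step yields
$$\tilde x_{t+1}=F\tilde x_t+\eta P\zeta_t+\eta PM_t\bar x_t+\eta P(f_{t,t+1}-\eta BP\chi_t)+\frac\eta N\sum_i(P_{i,t}-P)u_{i,t}.$$
Unroll this recursion from time $a$, and denote the contribution of the $\zeta$ terms by
$$\hat x_t=\eta\sum_{\tau=a}^{t-1}F^{t-1-\tau}P\zeta_\tau.$$

The initial term tends to zero in $L^2$. By (26), the other contributions have the following limiting $L^2$ bounds.

- The $M_\tau\bar x_\tau$ terms are orthogonal, because $F$ and $P$ are $\mathcal F_a$-measurable. They contribute $\lesssim_*\eta\cdot\eta^{-1/2}\cdot R\sqrt\eta=R\eta$.
- The terms containing $f$ and $\chi$ contribute $\lesssim_*R\eta$ by the triangle inequality. The same bound holds for $\tilde x_t-\bar x_t$.
- The last terms contribute $\lesssim_*R\omega_a$ by Hölder's inequality.

Therefore
$$\limsup_t\|\bar x_t-\hat x_t\|_{L^2}\lesssim_*R(\eta+\omega_a).\tag{27}$$

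By orthogonality, (19), and dominated convergence,
$$\mathbb E\|\hat x_t\|^2\to\eta\,\mathbb E\operatorname{tr}S_\eta,\qquad S_\eta=\eta\sum_{k\ge0}F^kP\Gamma P(F^k)^\top.$$
The relation $S_\eta=FS_\eta F^\top+\eta P\Gamma P$ shows that $S_\eta-S(P)$ solves (11) with $\eta BS_\eta B^\top$ in place of $\Gamma$. By (25),
$$0\le\operatorname{tr}(S_\eta-S(P))\le\frac\eta{2\mu}\operatorname{tr}S_\eta.$$
Since $\eta\le\mu$, it follows that $\operatorname{tr}S_\eta\le\operatorname{tr}\Gamma/\mu\lesssim_*R^2$ and $\operatorname{tr}(S_\eta-S(P))\lesssim_*R^2\eta$.

Combining these bounds with (26), (27), and $\mathcal E_t^2=\|\bar x_t\|^2+|x_t^\perp|^2$ gives
$$\limsup_t\big|\mathbb E\,\mathcal E_t^2-\eta\,\mathbb E\operatorname{tr}S(P_a)\big|\lesssim_*R^2(\eta+\omega_a)(\sqrt\eta+\omega_a).$$
Let $a\to\infty$. The map $S(\cdot)$ is continuous and bounded on the diagonal matrices between $I/\kappa$ and $I$, so (12) follows. ∎

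*Proof of Theorem 3:* Here $\eta=n^{-2/3}$. Choose $n_0$ so that, for $n\ge n_0$, condition (8) holds with $t_0=0$ and $p=\log n\ge2$, and also
$$k\le n/2,\qquad4K\Delta e^{-\nu\eta k/8}\le R\sqrt\eta.$$
Since $\eta k\ge n^{1/6}$, a polynomial $n_0$ suffices.

Use (9), (23), and (24) with $p=2$ and with $p=\log n$. The $L^{\log n}$ norm of a maximum of at most $n$ variables is at most $e$ times the largest individual norm. For $k\le t\le n$, we obtain
$$\begin{gathered}
\|\bar x_t\|_{L^2}\lesssim_*R\sqrt\eta,\qquad\|x_t^\perp\|_{L^2}\lesssim_*R\eta,\\
\Big\|\max_{k\le t\le n}\|\bar x_t\|\Big\|_{L^2}\lesssim_*R\sqrt{\eta\log n},\qquad\Big\|\max_{k-1\le t<n}|u_t|\Big\|_{L^2}\lesssim R.
\end{gathered}\tag{28}$$

All sums over $t$ below run over $k\le t<n$. By (15),
$$\bar u_t=\frac1\eta P_t^{-1}(\bar x_{t+1}-\bar x_t)-P_t^{-1}\frac1N\sum_i(P_{i,t}-P_t)u_{i,t}.$$
The diagonal entries of $P_t^{-1}$ are nondecreasing and lie in $[1,\kappa]$. After summation over $t$, summation by parts bounds each coordinate of the first term by $3\kappa\eta^{-1}\max_t\|\bar x_t\|$. For the second term, apply Cauchy–Schwarz over the agents and the second bound of Lemma 1. Each coordinate is then $\lesssim\kappa\ell\sqrt N\max_t|u_t|$. Hence
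$$\Big\|\sum_t\bar u_t\Big\|_{L^2}\lesssim_*R\Big(\sqrt{d\log n/\eta}+\sqrt{dN}\Big).$$

Summing the one-step form of (20) gives
$$B\sum_t\bar x_t+\sum_t\zeta_t=\sum_t\bar u_t-\sum_tM_t\bar x_t-\chi_k+\chi_n-\sum_tf_{t,t+1}.$$
By orthogonality and (28), the terms on the right after the first have total $L^2$ norm $\lesssim_*R(\sqrt{n\eta}+1+n\eta)\lesssim Rn^{1/3}$. Since $\|B^{-1}\|\le1/\mu$, we conclude that
$$\Big\|\frac1{n-k}\sum_t\big(\bar x_t+B^{-1}\zeta_t\big)\Big\|_{L^2}\lesssim_*R\Big(\frac{\sqrt{d\log n}}{n^{2/3}}+\frac{\sqrt{dN}}n\Big).$$

Orthogonality and (19), with $a=0$ and $W=B^{-1}$, give
$$\Big|\,\mathbb E\Big\|\sum_tB^{-1}\zeta_t\Big\|^2-(n-k)\operatorname{tr}\Sigma^*\Big|\lesssim_*R^2.$$
By (28), the time average of $x_t^\perp$ has $L^2$ norm $\lesssim_*Rn^{-2/3}$. Finally, $(n-k)^{-1/2}-n^{-1/2}\lesssim n^{-2/3}$ and $\operatorname{tr}\Sigma^*\lesssim_*R^2$. The triangle inequality now proves (14). ∎

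## VII. Conclusion

This article has shown that D-AMSTD(λ) needs neither a projection nor a boundedness assumption. With a small constant learning rate, it converges linearly to a mean-squared error of order $\alpha$, and this order is exact whenever $\Gamma\ne0$. Diminishing rates give error $O(1/t)$, and averaging recovers the optimal centralized constant. The best dependence of the finite-time bounds on $\mu$ and $G/\sqrt\epsilon$ remains open.
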